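\documentclass[leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\mb{x}}\newcommand{\by}{\mb{y}}\newcommand{\bu}{\mb{u}}
\newcommand{\bv}{\mb{v}}\newcommand{\be}{\mb{e}}\newcommand{\br}{\mb{r}}
\newcommand{\bs}{\mb{s}}\newcommand{\bw}{\mb{w}}\newcommand{\bb}{\mb{b}}
\newcommand{\bC}{\mb{C}}\newcommand{\bL}{\mb{L}}\newcommand{\bI}{\mb{I}}
\newcommand{\hx}{\hat{\bx}}\newcommand{\hu}{\hat{\bu}}\newcommand{\hv}{\hat{\bv}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb{P}}\newcommand{\EE}{\mathbb{E}}\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

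\title{Polylogarithmic Iteration Bounds of the Split Bregman Method for Anisotropic
Total-Variation Denoising of Piecewise Smooth Planar Images in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The split Bregman (SB) method solves total-variation (TV) denoising problems quickly in practice, but its known convergence rates are either sublinear or not controlled as the image grows. We show that the noise itself makes the method fast. We study anisotropic TV denoising with exact updates, a fixed regularization parameter, and independent Gaussian noise of fixed positive variance. For two-dimensional piecewise smooth images and any fixed augmented Lagrangian (AL) penalty parameter $\eta$, the expected squared distance per pixel to the minimizer after $k$ iterations is at most $K\exp(-ck^{1/3})$, uniformly in the number $N$ of pixels. With high probability, convergence is globally linear with time constant $O(\eta+\log^2N/\eta)$. The noise may be arbitrarily weak relative to the regularization; the constants depend on both. For bounded images and worst-case initialization, the exponent $1/3$ and the time constant are sharp, so the best constant penalty is of order $\log N$. The upper bounds also hold for arbitrary images in any dimension if the regularization is weak relative to the noise. They fail in three dimensions under strong regularization, where a simple image requires at least order $N^{1/3}$ iterations with a fixed penalty. The proofs use published theorems on the ground states of the random field Ising model.
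\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the anisotropic total-variation (TV) denoising problem \cite{rof} on the grid $V=\{1,\dots,n\}^d$, with $n\ge2$ and $N=n^d$ pixels:
\begin{equation}\label{eq:tv}
\hx=\arg\min_{\bx}\left\{\tfrac12\|\by-\bx\|^2+\alpha\|\bC\bx\|_1\right\},
\qquad \by=\mb{f}+\sigma\bxi .
\end{equation}
Here $\mb{f}$ is a deterministic clean image, $\bxi$ has independent standard Gaussian entries, and $\alpha,\sigma>0$. The finite difference matrix $\bC$ has one row for each \emph{link}, i.e., each pair of adjacent pixels of $V$, so $\|\bC\|^2\le4d$. Unmarked norms are Euclidean. With augmented Lagrangian (AL) penalty parameter $\eta>0$, the split Bregman (SB) method of Goldstein and Osher \cite{go} computes
\begin{equation}\label{eq:sb}
\begin{cases}
\bx^{(k+1)}=\arg\min_{\bx}\left\{\frac12\|\by-\bx\|^2+\frac\eta2\|\bC\bx-\bv^{(k)}-\be^{(k)}\|^2\right\}\\
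\bv^{(k+1)}=\arg\min_{\bv}\left\{\alpha\|\bv\|_1+\frac\eta2\|\bC\bx^{(k+1)}-\bv-\be^{(k)}\|^2\right\}\\
\be^{(k+1)}=\be^{(k)}-\bC\bx^{(k+1)}+\bv^{(k+1)} .
\end{cases}
\end{equation}
We assume exact updates. They cost $O(N\log N)$ operations per iteration with the discrete cosine transform.

The SB method is an alternating direction method of multipliers (ADMM) \cite{eb}. Nien and Fessler \cite{nf} used this connection to prove convergence for regularized least-squares problems. For a quadratic regularizer, they also computed the convergence rate and the optimal $\eta$ by Fourier analysis, and they noted that this calculation does not extend to edge-preserving regularizers. Two kinds of rates are known for TV. The first kind is insensitive to the image size but polynomial in $k$: examples are $O(1/k)$ for ADMM \cite{dy}, $O(1/k^2)$ for accelerated methods \cite{cp}, and the grid-independent bounds of \cite{jllo} in the continuum scaling. The second kind is linear \cite{yh,acl,lfp,pvz}, but the rate depends on an error bound constant or a subspace angle of the particular instance. This dependence is real. For $\by=\mb0$, the SB method can need order $n^2/\eta$ iterations per digit (see Section~\ref{sec:para}).

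These results do not use the fact that the data of a denoising problem are noisy. We show that noise changes the answer. Fix $\alpha$ and $\sigma$, let $d=2$, and let $\mb f$ be piecewise smooth in the sense of Section~\ref{sec:case2}. For fixed $\eta$ and any initialization with bounded mean-square error per pixel, we prove
\[
N^{-1}\,\EE\|\bx^{(k)}-\hx\|^2\le K\exp(-ck^{1/3})\qquad\text{for all $n$ and $k$.}
\]
With high probability, the method is also globally linearly convergent for every $\eta$, with time constant $O(\eta+\log^2N/\eta)$ (Theorem~\ref{thm:main}). For bounded $\mb f$ and worst-case initialization, both bounds are sharp up to the constants in the exponents (Theorem~\ref{thm:lower}). In every dimension, the upper bounds hold for arbitrary $\mb f$ when $\alpha/\sigma$ is small. For $d=3$ they are false when $\alpha/\sigma$ is large (Theorem~\ref{thm:3d}). To our knowledge, no superpolynomial size-independent rate was known for the SB method with a TV regularizer.

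The rate is governed by the sizes of the nearly flat regions of $\hx$. The level sets of $\hx$ solve minimum cut problems \cite{ch,ds,cd}, so for noisy data they are ground states of a random field Ising model (RFIM). We use, without reproving them, the exponential decay of boundary influence in the planar RFIM \cite{dx,ahp} and its failure in three dimensions \cite{im,dz}. Those theorems concern one level and a constant clean image. We have to treat all levels at once, small nonzero jumps, and the contours of $\mb f$. Related links between RFIM correlations and running time have been observed numerically for maximum flow algorithms \cite{mi} and proved for Glauber dynamics \cite{eegp}.

Section~\ref{sec:dual} gives a deterministic convergence bound in terms of the nearly flat regions. Section~\ref{sec:rate} analyzes noisy data in three cases. Section~\ref{sec:para} proves the matching lower bounds and discusses the choice of $\eta$, and Section~\ref{sec:concl} concludes. Throughout, $c$ and $K$ denote positive constants that may change from line to line and never depend on $n$ or $k$.

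\section{The split Bregman method as a dual descent algorithm}\label{sec:dual}
In this section $\by$ is arbitrary. Let $\hv=\bC\hx$. For $\delta>0$, a \emph{$\delta$-cluster} is a connected component of the graph on $V$ formed by the links $j$ with $|\hat v_j|\le\delta$. Let $N_m$ be the number of pixels that lie in $\delta$-clusters with more than $m$ pixels. We will show that the SB method converges linearly, at a rate determined by $m$, until the squared error is of order $N_m$. We measure the initialization by
\[
\Delta=\alpha^2+N^{-1}\big(\|\bv^{(0)}-\bC\by\|^2+\|\eta\be^{(0)}\|^2\big).
\]
The \emph{standard initialization} $\bv^{(0)}=\bC\by$, $\be^{(0)}=\mb0$ has $\Delta=\alpha^2$.

The set of dual solutions is $U=\{\bu:\|\bu\|_\infty\le\alpha,\ \bC'\bu=\by-\hx\}$. It contains a subgradient of $\alpha\|\cdot\|_1$ at $\hv$. Since $\ip{\bu}{\hv}$ is constant on $U$, every $\hu\in U$ is such a subgradient. Hence, for $\|\bu\|_\infty\le\alpha$,
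\[
g(\bu)\triangleq\ip{\hu-\bu}{\hv}=\sum\nolimits_j|\hat v_j|\,|u_j-\hat u_j|
\]
does not depend on $\hu\in U$. Note also that $\|\hx-\by\|_\infty\le2d\alpha$.

We first bound the distance from such a $\bu$ to $U$. Fix $\hu\in U$. Let $\bar\bu$ equal $\bu$ on the links with $|\hat v_j|\le\delta$ and $\hu$ on the others, and put $\mb q=\bC'(\bar\bu-\hu)$. Then
\[
\|\bu-\bar\bu\|^2\le(2\alpha/\delta)\,g(\bu),\qquad
\|\mb q\|^2\le2\|\bC'(\bu-\hu)\|^2+8d\|\bu-\bar\bu\|^2 .
\]
By the flow decomposition theorem \cite{amo}, $\bar\bu-\hu=\boldsymbol\phi_0+\boldsymbol\phi_1$, where both terms agree in sign with $\bar\bu-\hu$ on every link, $\bC'\boldsymbol\phi_0=\mb0$, and $\boldsymbol\phi_1$ is a sum of flows along simple paths. The paths in a $\delta$-cluster $Q$ have total value $\frac12\sum_{z\in Q}|q_z|$. The vector $\hu+\boldsymbol\phi_0$ lies entrywise between $\hu$ and $\bar\bu$, so it belongs to $U$. The cluster $Q$ has at most $d|Q|$ links, so its contribution to $\|\boldsymbol\phi_1\|^2$ is at most
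\[
\min\Big\{\tfrac d4|Q|^2\sum\nolimits_{z\in Q}q_z^2,\ 4d\alpha^2|Q|\Big\}.
\]
Since $\bu-\bar\bu$ and $\boldsymbol\phi_1$ have disjoint supports, we obtain for every $m\ge1$
\begin{equation}\label{eq:eb}
\dist(\bu,U)^2\le m^2\Big(\tfrac d2\|\bC'(\bu-\hu)\|^2+(4d^2+2)\tfrac\alpha\delta\,g(\bu)\Big)+4d\alpha^2N_m .
\end{equation}

We next construct a decreasing energy. It combines the monotonicity of the ADMM residual \cite{hy} with a Lagrangian descent estimate like the one in \cite{hlr}, applied to the dual problem. Put $\bu^{(k)}=-\eta\be^{(k)}$, and for $k\ge1$ put
\[
\br^{(k)}=\bC\bx^{(k)}-\bv^{(k)},\qquad \bs^{(k)}=\bv^{(k)}-\bv^{(k-1)},\qquad a_k=\|\br^{(k)}\|^2+\|\bs^{(k)}\|^2 .
\]
The iteration \eqref{eq:sb} is equivalent to
\begin{equation}\label{eq:opt}
\bx^{(k)}=\by-\bC'\big(\bu^{(k)}+\eta\bs^{(k)}\big),\qquad
\bu^{(k)}=\bu^{(k-1)}+\eta\br^{(k)}\in\alpha\,\partial\|\bv^{(k)}\|_1 .
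\end{equation}
Fix $k\ge1$. We drop the index $k$ and write $+$ for $k+1$. With $\mb d=\br^++\bs^+$,
\[
\bx^+-\bx=-\eta\bC'(\mb d-\bs),\qquad \bC(\bx^+-\bx)=\mb d-\br .
\]
Therefore
\[
-\tfrac2\eta\|\bx^+-\bx\|^2=2\ip{\mb d-\bs}{\mb d-\br}=\|\mb d\|^2+\|\mb d-\br-\bs\|^2-a .
\]
Monotonicity of the subdifferential gives $\ip{\br^+}{\bs^+}\ge0$, so $\|\mb d\|^2\ge a^+$. With $\tau=1+2d\eta$, it follows that
\begin{equation}\label{eq:res}
a-a^+\ge\|\mb d-\br-\bs\|^2+\tfrac1{2d\eta}\|\mb d-\br\|^2\ge\|\bs\|^2/\tau .
\end{equation}
Let $\cL=\frac12\|\bx\|^2-\frac12\|\hx\|^2+\eta\ip{\bv}{\bs}$. We have $\frac12\|\bx^+\|^2-\frac12\|\bx\|^2\le\ip{\bx^+}{\bx^+-\bx}=-\eta\ip{\bv^++\br^+}{\mb d-\bs}$. Also $\eta\ip{\bv^+}{\br^+}=\ip{\bv^+}{\bu^+-\bu}\ge0$. Hence
\begin{equation}\label{eq:lag}
\cL^+-\cL\le\eta\big(\ip{\mb d}{\bs}-\ip{\mb d}{\br^+}\big)\le\tfrac\eta2\big(\|\bs\|^2+\|\bs^+\|^2-\|\br^+\|^2\big).
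\end{equation}
By \eqref{eq:res} and \eqref{eq:lag}, the energy $\cE=\cL-\eta\|\bs\|^2+3\eta\tau a$ satisfies
\begin{equation}\label{eq:desc}
\cE^+\le\cE-\tfrac\eta2a^+ .
\end{equation}

To bound $\cE$ from below, use \eqref{eq:opt} to write $\cL=\frac12\|\bx-\hx\|^2+g(\bu)+\eta\ip{\bv-\hv}{\bs}$. Since $\bv-\hv=\bC(\bx-\hx)-\br$, the last term is at least $-\frac14\|\bx-\hx\|^2-4d\eta^2a-\frac\eta2a$. Thus
\begin{equation}\label{eq:low}
\cE\ge\tfrac14\|\bx-\hx\|^2+g(\bu)+\eta\tau a .
\end{equation}
To bound it from above, note that every $\hu\in U$ satisfies
\begin{equation}\label{eq:id}
-\|\bx-\hx\|^2=\ip{\bu-\hu+\eta\bs}{\bv-\hv+\br},\qquad \ip{\bu-\hu}{\bv-\hv}\ge g(\bu)\ge0 .
\end{equation}
So $\cL\le-\ip{\bu-\hu}{\br}-\eta\ip{\bs}{\br}$, and
\begin{equation}\label{eq:up}
\cE\le\|\br\|\dist(\bu,U)+4\eta\tau a .
\end{equation}

Now $\bC'(\bu-\hu)=\hx-\bx-\eta\bC'\bs$ has squared norm at most $8\cE$ by \eqref{eq:low}. Hence \eqref{eq:eb} gives $\dist(\bu,U)^2\le K_0m^2\cE+4d\alpha^2N_m$, with $K_0=4d+(4d^2+2)\alpha/\delta$. Insert
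\[
\|\br\|\dist(\bu,U)\le\tfrac12K_0m^2a+\dist(\bu,U)^2/(2K_0m^2)
\]
in \eqref{eq:up} to get $\cE\le(K_0m^2+8\eta\tau)a+\alpha^2N_m$. Applying this at step $k+1$ and using \eqref{eq:desc} yields
\[
\cE^+-\alpha^2N_m\le\frac{T}{1+T}\big(\cE-\alpha^2N_m\big),\qquad T=\frac{2K_0m^2}{\eta}+16\tau .
\]
Here $1+T\le K(\eta+m^2/\eta)$, because $\eta+m^2/\eta\ge2$.

It remains to bound $\cE_1$. Substituting $\bv^{(1)}=\bv^{(0)}+\bs^{(1)}$ and $\bu^{(1)}=\bu^{(0)}+\eta\br^{(1)}$ in \eqref{eq:id} gives
\[
\tfrac12a_1\le\sqrt{a_1}\,\big(\|\bv^{(0)}-\hv\|^2+\eta^{-2}\|\bu^{(0)}-\hu\|^2\big)^{1/2},
\]
so $a_1\le K(1+\eta^{-2})N\Delta$. As $\dist(\bu^{(1)},U)\le2\alpha\sqrt{dN}$, \eqref{eq:up} gives $\cE_1\le K(\eta+\eta^{-1})^2N\Delta$. In view of \eqref{eq:low}, we have proved the following bound.

\begin{theorem}\label{thm:det}
There are $c,K>0$, depending only on $d$ and $\alpha/\delta$, such that for all data $\by$, all $\eta>0$, all initializations, and all $k,m\ge1$,
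\[
\frac{\|\bx^{(k)}-\hx\|^2}{N}\le K(\eta+\eta^{-1})^2\Delta\,\exp\Big(-\frac{ck}{\eta+m^2/\eta}\Big)+4\alpha^2\frac{N_m}{N}.
\]
\end{theorem}

\section{Convergence rate analysis of the SB method: the noisy case}\label{sec:rate}
To use Theorem~\ref{thm:det}, we look for $\delta,c,K>0$, independent of $n$, such that
\begin{equation}\label{eq:tail}
\PP(\text{the $\delta$-cluster of $z$ has more than $m$ pixels})\le Ke^{-cm}\qquad(z\in V,\ m\ge1).
\end{equation}
We need two tools. Write $|\cdot|$ for the maximum norm on $\ZZ^d$ and $B(z,\rho)=\{w\in\ZZ^d:|w-z|\le\rho\}$.

The first tool is a standard counting argument. Suppose that each pixel $z$ is declared \emph{open} on an event that depends only on the data in $B(z,\rho)$ and has probability at most $\theta\rho^{-d}$. Tile $\ZZ^d$ by cubes of side $\rho$. Each cube contains an open pixel with probability at most $\theta$. A connected open set of at least $m$ pixels containing $z$ meets every member of some connected family of $i=\lceil m/\rho^d\rceil$ cubes that includes the cube of $z$. There are at most $(2d)^{2i}$ such families. Each contains at least $i/3^d$ cubes whose indices agree modulo $3$, and these cubes depend on disjoint data. The total probability is at most $(4d^2\theta^{1/3^d})^i$. Taking $\theta=\theta_d\triangleq(4ed^2)^{-3^d}$ gives the following.

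\begin{lemma}\label{lem:count}
Let $\rho\ge1$ be an integer. If each pixel $z$ is open on an event of probability at most $\theta_d\rho^{-d}$ determined by the data in $B(z,\rho)$, then a given pixel lies in a connected open set of at least $m$ pixels with probability at most $\exp(-m/\rho^d)$.
\end{lemma}

The second tool is the level set structure of TV. For a finite $\Lambda\subset\ZZ^d$, let $T_\Lambda(\mb g)$ be the minimizer of \eqref{eq:tv} with data $\mb g$, using only the pixels and links inside $\Lambda$. We use these known facts \cite{ch,ds,cd}. The map $T_\Lambda$ preserves the entrywise order and commutes with the addition of constants, so it is nonexpansive in the maximum norm. For every real $t$, the sets $\{T_\Lambda(\mb g)>t\}$ and $\{T_\Lambda(\mb g)\ge t\}$ are the smallest and the largest minimizer of
\begin{equation}\label{eq:cut}
A\mapsto\alpha\,\#\{\text{links between $A$ and $\Lambda\setminus A$}\}+\sum\nolimits_{z\in A}(t-g_z),\qquad A\subset\Lambda .
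\end{equation}

For $\Lambda\subset V$, let $b^\Lambda_z$ count the links from $z$ to $V\setminus\Lambda$, and define the \emph{extreme solutions} $\bx^{\pm,\Lambda}=T_\Lambda(\by\pm\alpha\bb^\Lambda)$. They depend only on the data in $\Lambda$. By the optimality conditions, the restriction of a solution to a subset solves the problem on that subset, with each deleted link changing the data at its endpoint by at most $\alpha$. So, for $\Lambda'\subset\Lambda$,
\begin{equation}\label{eq:sand}
\bx^{-,\Lambda'}\le\bx^{-,\Lambda}\le\hx\le\bx^{+,\Lambda}\le\bx^{+,\Lambda'}\ \text{ on }\Lambda',
\qquad |x_z^{\pm,\Lambda}-y_z|\le2d\alpha\ \text{ on }\Lambda .
\end{equation}
Assign spin $s_z=1$ on $A$ and $s_z=-1$ on $\Lambda\setminus A$. For $\mb g=\by\pm\alpha\bb^\Lambda$, twice \eqref{eq:cut} equals, up to a constant,
\[
-\alpha\sum\nolimits_{\text{links }zw}s_zs_w-\sum\nolimits_{z\in\Lambda}(f_z-t+\sigma\xi_z)s_z ,
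\]
with all spins outside $\Lambda$ fixed to $\pm1$. When $\mb f-t$ is a constant $\mu$, this is the RFIM with coupling $\alpha$, uniform field $\mu$, and disorder strength $\sigma$. Its ground state is almost surely unique, and the plus spins form the set $\{\bx^{\pm,\Lambda}>t\}$. We quote two theorems about this model on $\ZZ^d$.
\begin{itemize}
\item[(R2)] Let $d=2$. There are $c,K>0$, depending only on $\alpha/\sigma$, such that for all $\mu$ and $r\ge1$ the ground states in $B(z,r)$ with plus and with minus boundary spins differ at $z$ with probability at most $Ke^{-cr}$. This is the zero-temperature case of \cite[Theorem 1.1]{ahp}; see also \cite{dx}.
\item[(R3)] Let $d=3$ and $\mu=0$. If $\alpha/\sigma$ exceeds an absolute constant, then for all $r$ the ground state in $B(z,r)$ with plus boundary spins has spin $1$ at $z$ with probability at least $3/4$ \cite{im,dz}.
\end{itemize}
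We now treat three cases: (1) small $\alpha/\sigma$, (2) $d=2$, and (3) $d=3$ with large $\alpha/\sigma$.

\subsection{Case I: weak regularization}\label{sec:case1}
Let $d$ and $\mb f$ be arbitrary, and assume
\begin{equation}\label{eq:weak}
2d(4d+1)\,\alpha/\sigma\le\theta_d .
\end{equation}
Take $\delta=\alpha$, and call $z$ open if $|y_z-y_w|\le(4d+1)\alpha$ for some neighbor $w$. The density of $y_z-y_w$ is at most $1/(2\sigma)$, so $z$ is open with probability at most $\theta_d$. Since $\|\hx-\by\|_\infty\le2d\alpha$, every $\delta$-cluster with at least two pixels consists of open pixels. Lemma~\ref{lem:count} with $\rho=1$ gives \eqref{eq:tail}.

\subsection{Case II: two dimensions}\label{sec:case2}
Let $d=2$, and let $\alpha,\sigma>0$ be arbitrary. We call $\mb f$ \emph{$(\kappa,\vartheta)$-piecewise smooth} if there is a set $\Gamma\subset V$ of contour pixels such that
\[
|\Gamma\cap B(z,\rho)|\le\kappa\rho\quad(z\in V,\ \rho\ge1),
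\qquad |f_z-f_w|\le\vartheta\quad\text{for adjacent }z,w\notin\Gamma .
\]
The values on $\Gamma$ and the heights of the jumps are unrestricted. We will find $\vartheta=\vartheta(\alpha,\sigma)>0$ for which \eqref{eq:tail} holds for every $\kappa$. This covers the samples $f_z=F(z/n)$ of any function $F$ that is uniformly Lipschitz on the segments avoiding finitely many compact regular $C^1$ arcs, with $\kappa$ independent of $n$. Indeed, for large $n$ let $\Gamma$ be the pixels within distance one of the rescaled arcs, and for the remaining $n$ let $\Gamma=V$.

For a level $t$ and a tolerance $\varepsilon>0$, define the \emph{undecided set}
\[
\cD_\Lambda(t)=\{z\in\Lambda:\ x^{-,\Lambda}_z\le t+\varepsilon,\ \ x^{+,\Lambda}_z\ge t-\varepsilon\}.
\]
By \eqref{eq:sand}, it contains every $z\in\Lambda$ with $|\hat x_z-t|\le\varepsilon$, and $\cD_\Lambda(t)\cap\Lambda'\subset\cD_{\Lambda'}(t)$ for $\Lambda'\subset\Lambda$. The level is fixed in Steps 1--3, and no constant depends on it.

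\medskip\noindent\emph{Step 1: away from the contours.}
Call $z\in V$ \emph{regular} if $B(z,r)$ meets neither $\Gamma$ nor the outer frame of $V$. In that case $B(z,r)\subset V$. Call $z$ open if it is regular and $z\in\cD_{B(z,r)}(t)$. Set $\vartheta=\varepsilon/(2r)$.

For regular $z$, let $X^\pm$ be the values at $z$ of the extreme solutions in $B(z,r)$ after $\mb f$ is replaced by the constant $f_z$. This replacement changes the data, and hence the solutions, by at most $\varepsilon$. If $z$ is open, one of the following therefore holds:
\[
X^-\le t<X^+,\qquad t<X^-\le t+2\varepsilon,\qquad t-2\varepsilon\le X^+\le t .
\]
The first event has probability at most $Ke^{-cr}$ by (R2). Because $T_\Lambda$ commutes with constants, $X^\pm$ is the average of $\sigma\bxi$ over $B(z,r)$ plus a random variable independent of that average. Its density is thus at most $(2r+1)/(2\sigma)$, and
\[
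\PP(z\text{ is open})\le Ke^{-cr}+2\varepsilon(2r+1)/\sigma .
\]
Choose $r$, and then $\varepsilon$, so that this is at most $\theta_2r^{-2}$. This fixes $r,\varepsilon,\vartheta$ in terms of $\alpha$ and $\sigma$. With $\beta=1/(2r^2)$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:bulk}
\PP(z\text{ lies in a connected open set of at least $m$ pixels})\le e^{-2\beta m}.
\end{equation}

\medskip\noindent\emph{Step 2: shells that meet few contours.}
An undecided path might still run along a contour. We exclude this by using that contours are one-dimensional, in the spirit of \cite{mos}. Fix $o\in V$ and a large integer $R$, and put $h=\lfloor\sqrt R\rfloor$. For an integer $q\in[R,2R]$, define
\[
d_q(z)=\big||z-o|-q\big|,\qquad \Lambda_q=\{z\in V:d_q(z)\le h\}\subset B(o,3R).
\]
A subset of the shell $\Lambda_q$ \emph{crosses} if it contains a path from $|z-o|=q-h$ to $|z-o|=q+h$.

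Let $Z$ be the set of irregular pixels in $B(o,3R)$. Then $|Z|\le(2r+1)^2(\kappa+12)(3R+r)$. So the weights $\Phi(q)=\sum_{z\in Z}e^{-\beta d_q(z)}$ satisfy $\sum_q\Phi(q)\le K_1R$, with $K_1$ independent of $R$. At least $R/2$ radii have $\Phi(q)\le2K_1$. Among them we select at least $R/(4h+2)\ge\sqrt R/6$ radii whose shells are disjoint. The selection depends on neither $t$ nor the noise.

Fix a selected radius $q$ and write $\Lambda=\Lambda_q$. Choose $D\ge0$ with $8K_1e^{-\beta D}\le1/4$, and let
\[
W=\{z\in Z:d_q(z)\le D\},\qquad\text{so that}\quad |W|\le K_2\triangleq2K_1e^{\beta D}.
\]
Take $R$ so large that $h>D+r$ and $16Re^{-2\beta(h-r)}\le1/4$.

Suppose that $\cD_\Lambda(t)\setminus W$ crosses. The crossing path contains a pixel $z_0$ with $d_q(z_0)=0$, which is regular because it is not in $W$. Follow the path from $z_0$ to the first pixel $z_1$ that is irregular or has $d_q(z_1)\ge h-r$. Each earlier pixel $z$ is regular and has $B(z,r)\subset\Lambda$, so it is open. These pixels form a connected open set of size at least $d_q(z_1)$.

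If $d_q(z_1)\ge h-r$, apply \eqref{eq:bulk} at the at most $16R$ choices of $z_0$. Otherwise $z_1\in Z$ and $d_q(z_1)>D$, and we apply \eqref{eq:bulk} at the neighbors of $z_1$. This gives
\begin{equation}\label{eq:half}
\PP\big(\cD_\Lambda(t)\setminus W\text{ crosses}\big)\le16Re^{-2\beta(h-r)}+4e^{-\beta D}\Phi(q)\le\tfrac12 .
\end{equation}

\medskip\noindent\emph{Step 3: closing the remaining pixels.}
Let $A^+=\{\bx^{+,\Lambda}\ge t-\varepsilon\}$. By \eqref{eq:half}, there is a deterministic $W'\subset W$ for which the set of data
\[
G=\{\by:\ \cD_\Lambda(t)\setminus W\text{ does not cross and }A^+\cap W=W'\}
\]
has probability at least $2^{-K_2-1}$. Let $M=8\alpha+3\varepsilon$. For $\by\in G$, consider the shifted data $\by+M\mb1_{W'}$. The shift has three effects.
\begin{itemize}
\item It subtracts $M|A\cap W'|$ from the energy \eqref{eq:cut} whose largest minimizer is $A^+$. Since $W'\subset A^+$, the new minimizers are the old minimizers that contain $W'$. So $A^+$ is unchanged, and $W\setminus W'$ stays outside it.
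\item It does not decrease $\bx^{-,\Lambda}$, by order preservation.
\item For $z\in W'$, \eqref{eq:sand} gives $y_z\ge t-\varepsilon-4\alpha$. The new value of $x^{-,\Lambda}_z$ is therefore at least $y_z+M-4\alpha\ge t+2\varepsilon$.
\end{itemize}
Thus the new undecided set lies in the old $\cD_\Lambda(t)\setminus W$ and does not cross. The Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio gives
\[
\PP(\by\in G)^2\le e^{M^2|W'|/\sigma^2}\,\PP(\by\in G+M\mb1_{W'}).
\]
Consequently,
\begin{equation}\label{eq:block}
\PP\big(\cD_\Lambda(t)\text{ does not cross}\big)\ge p\triangleq4^{-K_2-1}e^{-M^2K_2/\sigma^2},
\end{equation}
where $p$ does not depend on $R$.

\medskip\noindent\emph{Step 4: all levels at once.}
Call $o$ \emph{exposed} if there is a $t\in\varepsilon\ZZ$ such that $\cD_{\Lambda_q}(t)$ crosses for every selected $q$. This event depends only on the data in $B(o,3R)$. The selected shells are disjoint, so by \eqref{eq:block} each fixed $t$ contributes probability at most $(1-p)^{\sqrt R/6}$.

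If $z\in\cD_{\Lambda_q}(t)$, then $|t-y_z|\le4\alpha+\varepsilon$. Hence, when $|\xi_z|\le R$ throughout $B(o,3R)$, only a deterministic set of at most $KR^3$ levels can contribute. It follows that
\[
\PP(o\text{ is exposed})\le KR^2e^{-R^2/2}+KR^3(1-p)^{\sqrt R/6}.
\]
Fix $R$ so large that this is at most $\theta_2(3R)^{-2}$, and set $\delta=\varepsilon/(2(6R+1)^2)$.

Suppose that the $\delta$-cluster of $o$ has more than $(6R+1)^2$ pixels. Then a simple path of links with $|\hat v_j|\le\delta$ leads, inside $B(o,3R)$, from $o$ to distance $3R$. Along it, $\hx$ stays within $\varepsilon/2$ of $\hat x_o$, and hence within $\varepsilon$ of one level $t\in\varepsilon\ZZ$. This path passes through every shell, so $o$ is exposed. The same reasoning applies to every pixel of the cluster. Lemma~\ref{lem:count}, applied to the exposed pixels with $\rho=3R$, now proves \eqref{eq:tail} for $m\ge(6R+1)^2$. Enlarging $K$ covers smaller $m$.

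\medskip
In Cases I and II we therefore have $\EE N_m\le KNe^{-cm}$. We apply Theorem~\ref{thm:det} twice. First take $m=\lceil(\eta k)^{1/3}\rceil$. If $\eta k\ge1$, then $k/(\eta+m^2/\eta)\ge\frac18\min\{(\eta k)^{1/3},k/\eta\}$; if $\eta k<1$, this minimum is below one and can be absorbed in $K$. Second, take $m=\lceil K\log N\rceil$ with $K$ so large that $\PP(N_m>0)\le1/N$. Together these give our main result.

\begin{theorem}\label{thm:main}
Suppose that either
\begin{itemize}
\item[\rm(I)] $d$ and $\mb f$ are arbitrary and \eqref{eq:weak} holds, or
\item[\rm(II)] $d=2$, $\alpha,\sigma>0$ are arbitrary, and $\mb f$ is $(\kappa,\vartheta(\alpha,\sigma))$-piecewise smooth.
\end{itemize}
There are $c,K>0$, depending only on $d,\alpha,\sigma$ and, in {\rm(II)}, on $\kappa$, with the following properties. For every $n\ge2$, $\eta>0$, $k\ge1$, and every initialization, possibly depending on $\by$,
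\begin{equation}\label{eq:mean}
\frac{\EE\|\bx^{(k)}-\hx\|^2}{N}\le K(\eta+\eta^{-1})^2\,\EE[\Delta]\,\exp\Big(-c\min\big\{(\eta k)^{1/3},\,k/\eta\big\}\Big).
\end{equation}
Moreover, with probability at least $1-1/N$, simultaneously for all $\eta$, $k$, and initializations,
\begin{equation}\label{eq:whp}
\frac{\|\bx^{(k)}-\hx\|^2}{N}\le K(\eta+\eta^{-1})^2\,\Delta\,\exp\Big(-\frac{ck}{\eta+\log^2N/\eta}\Big).
\end{equation}
\end{theorem}

\subsection{Case III: three dimensions with strong regularization}\label{sec:case3}
Let $d=3$, and let $\alpha/\sigma$ be large enough for (R3). Let $b_z$ count the neighbors of $z$ in $\ZZ^3\setminus V$. The clean images $\mb f^\pm=\pm\alpha\bb$ vanish except on the faces of the cube. With the same noise, their minimizers $\hx^+\ge\hx^-$ are the extreme solutions for $V$ regarded as a subset of $\ZZ^3$.

For $z\in V$, compare $V$ with a larger cube centered at $z$, as in \eqref{eq:sand}. Then (R3) and the symmetry $\bxi\mapsto-\bxi$ give $\PP(\hat x^+_z>0)\ge3/4$ and $\PP(\hat x^-_z>0)\le1/4$. Subtracting $t$ from all the data subtracts $t$ from the minimizers. It changes the law of the data by at most $|t|\sqrt N/(2\sigma)$ in total variation distance. The nonnegative integrand below is therefore at least $1/4$ for $|t|\le\sigma/(4\sqrt N)$, and
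\begin{equation}\label{eq:gap}
\EE(\hat x^+_z-\hat x^-_z)=\int_{\mathbb R}\big[\PP(\hat x^+_z>t)-\PP(\hat x^-_z>t)\big]\,dt\ge\frac{\sigma}{8\sqrt N}.
\end{equation}

The SB method needs time to carry this difference inward. Fix $\eta$, define $\gamma>0$ by $6\eta(e^\gamma-1)=1/2$, and use the norm $\|\mb g\|_z=\max_we^{-\gamma|w-z|}|g_w|$. For vectors on links, weight each link by one of its endpoints. Evaluating $(\bI+\eta\bC'\bC)\bx=\mb g$ at a pixel where $\|\bx\|_z$ is attained shows that $\|\bx\|_z\le2\|\mb g\|_z$. The maps $\bC$, $\bC'$, and soft-thresholding are also Lipschitz in these norms, uniformly in $n$. So the two runs, each with the standard initialization, differ at $z$ after $k$ iterations by at most $K^k\|2\alpha\bb\|_z$.

For large $n$, at least $N/10$ pixels lie at distance at least $n/4$ from the faces. For such $z$ and $k\le cn$, with $c$ small, the difference is at most $\sigma/(16\sqrt N)$. By \eqref{eq:gap}, the expected absolute errors of the two runs at $z$ then add up to at least $\sigma/(16\sqrt N)$. By symmetry, they are equal. Squaring and summing over $z$ proves the following.

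\begin{theorem}\label{thm:3d}
Let $d=3$, let $\alpha/\sigma$ exceed the absolute constant in {\rm(R3)}, and fix $\eta>0$. There is $c>0$ such that, for all large $n$, the clean image $\mb f=\alpha\bb$ and the standard initialization give
\[
\EE\|\bx^{(k)}-\hx\|^2\ge c\sigma^2\qquad\text{for }1\le k\le cN^{1/3}.
\]
\end{theorem}

Taking $n$ proportional to $k$ shows that no size-independent bound on the mean-square error per pixel can be $o(k^{-3})$ in this regime. When \eqref{eq:weak} holds, \eqref{eq:mean} applies to the same images and gives $\EE\|\bx^{(k)}-\hx\|^2\le1/N$ after $O(\log^3N)$ iterations. In three dimensions, the iteration count thus changes from polylogarithmic to at least polynomial in $N$ between small and large $\alpha/\sigma$.

\section{Parameter selection of the SB method: the noisy case}\label{sec:para}
The bound \eqref{eq:whp} suggests taking $\eta$ of order $\log N$. To justify this choice, we construct a trajectory whose time constant is at least $c(\eta+\log^2N/\eta)$. In this section $d,\alpha,\sigma$ are arbitrary, $\|\mb f\|_\infty\le F_0$, and $n$ is large. Constants depend only on $d,\alpha,\sigma,F_0$.

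Call a link \emph{flat} if $\hat v_j=0$ and a \emph{jump} otherwise. A \emph{plateau} is a connected component of the graph of flat links. Write $\bC=\bC_F+\bC_J$, where $\bC_F$ keeps the rows of the flat links and $\bC_J$ those of the jumps. Put $\bL_F=\bC_F'\bC_F$ and $\bL_J=\bC_J'\bC_J$. The number of plateaus is $P=\dim\ker\bL_F$.

We first show that there are many plateaus and that one of them is long. Let $\Lambda$ be a straight segment of $\ell$ interior pixels. Suppose that all $\ell$ partial sums $S_i$ of $\by-\alpha\bb^\Lambda$ along $\Lambda$ lie in $[-\alpha/2,\alpha/2]$, and that $y_w\le-(4d+2)\alpha$ at every pixel $w\notin\Lambda$ adjacent to $\Lambda$. Since $\|\hx-\by\|_\infty\le2d\alpha$, every link leaving $\Lambda$ is a downward jump. So $\hx=T_\Lambda(\by-\alpha\bb^\Lambda)$ on $\Lambda$. This minimizer is the constant $S_\ell/\ell$, because the corresponding dual variables have absolute values $|S_i-iS_\ell/\ell|\le\alpha$. Hence $\Lambda$ is a plateau.

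The map to partial sums has unit Jacobian and $\mb f$ is bounded, so this event has probability at least $e^{-K_3\ell}$. We can place $cN/\ell$ segments whose events are independent. Take first $\ell=1$, and then $\ell=\lfloor\log N/(2K_3)\rfloor$. With probability at least $1-1/N$, we obtain
\begin{equation}\label{eq:plat}
P\ge c_1N,\qquad \bL_F\text{ has the eigenvalue }\omega=4\sin^2\frac{\pi}{2\ell}\asymp\frac1{\log^2N}.
\end{equation}

Next we show that the solution is not too degenerate. Fix a pixel $z$ and let $\Lambda=V\setminus\{z\}$. By \eqref{eq:cut}, the set $\{\hx>t\}\cap\Lambda$ equals $\{\bx^{+,\Lambda}>t\}$ if $\hat x_z>t$ and $\{\bx^{-,\Lambda}>t\}$ otherwise. That is,
\[
\hat x_w=\operatorname{median}\{x_w^{-,\Lambda},\ \hat x_z,\ x_w^{+,\Lambda}\}\qquad(w\ne z).
\]
The numbers $x_w^{\pm,\Lambda}$ do not depend on $y_z$, and $\hat x_z$ is monotone in $y_z$. So, with the other data fixed, the sign pattern $\boldsymbol\varsigma=\operatorname{sign}(\hv)$ changes at no more than $4N$ values of $y_z$. Let $\nu=\sigma N^{-3}$. With probability at least $1-4/N$, changing any one entry of $\by$ by $\pm\nu$ therefore leaves $\boldsymbol\varsigma$ unchanged.

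By the optimality conditions, the data with a given sign pattern form a convex set. On that set, $\hx=\boldsymbol\Pi(\by-\alpha\bC'\boldsymbol\varsigma)$, where $\boldsymbol\Pi$ averages over each plateau. The pattern and this formula thus persist on the $\ell_1$-ball of radius $\nu$ about $\by$, with two consequences.
\begin{itemize}
\item Changing $y_z$ by $\pm\nu$ moves only the plateau of $z$, and moves it by at least $\nu/N$. So every jump has height at least $\nu/N$.
\item Let $\hu\in U$ and $\nu'=\nu/(2d\alpha N)$. The data $\by+\nu'\bC_F'\hu$ lie in the ball and have the same minimizer $\hx$. Take a dual solution for these data and divide its flat entries by $1+\nu'$. The result belongs to $U$.
\end{itemize}
We may therefore choose $\hu\in U$ so that
\begin{equation}\label{eq:margin}
|\hat v_j|\ge cN^{-4}\ \text{ on jumps},\qquad |\hat u_j|\le\alpha-cN^{-4}\ \text{ on flat links}.
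\end{equation}

Assume \eqref{eq:plat} and \eqref{eq:margin}, fix any $\eta>0$, and consider the symmetric matrices
\[
\mb H(t)=(\eta/t)\bL_F+\eta t\,\bL_J-\bI,\qquad t>0 .
\]
For small $t$, $\mb H(t)$ has exactly $P$ negative eigenvalues. If that number is different at some $t_*$, then $\mb H(t)$ is singular for some $t\in(0,t_*]$. There are two possibilities.
\begin{itemize}
\item If $16d\eta^2\omega<1$, take $t_*=2\eta\omega$. On the span of $\ker\bL_F$ and an eigenvector for $\omega$, the Rayleigh quotient of $\mb H(t_*)$ is at most $\frac12+8d\eta^2\omega-1<0$. So there are at least $P+1$ negative eigenvalues.
\item Otherwise $\eta\ge c\log N$. Take $t_*=K_4/\eta$ for a constant $K_4$. For large $n$ we have $\eta\ge K_4$, so $\mb H(t_*)\succeq K_4\bC'\bC-\bI$. The eigenvalues of $\bC'\bC$ are $\sum_{i=1}^d4\sin^2(\pi j_i/2n)$, with $0\le j_i<n$. So $\mb H(t_*)$ has at most $(1+n/(2\sqrt{K_4}))^d$ negative eigenvalues. This is less than $c_1N\le P$ if $K_4$ and $n$ are large.
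\end{itemize}
In both cases there are $t>0$ and a unit vector $\bw$ with
\[
\mb H(t)\bw=\mb0,\qquad t\le\frac{K}{\eta+\log^2N/\eta},\qquad \eta t\le K .
\]
It follows that $\|(\eta/t)\bL_F\bw\|\le1+4d\eta t\le K$. The positive eigenvalues of a graph Laplacian on $N$ vertices are at least $N^{-2}$, so $\|(\eta/t)\bC_F\bw\|\le KN$.

For $k\ge0$, let $\lambda_k=N^{-6}(1+t)^{-k}$, and define
\begin{equation}\label{eq:mode}
\bx^{(k)}=\hx+\lambda_k\bw,\qquad
\bv^{(k)}=\hv+\lambda_k\bC_J\bw,\qquad
\bu^{(k)}=\hu-\lambda_k(\eta/t)\bC_F\bw .
\end{equation}
For large $n$, \eqref{eq:margin} gives $\bu^{(k)}\in\alpha\,\partial\|\bv^{(k)}\|_1$. Also $\br^{(k)}=\lambda_k\bC_F\bw$ and $\bs^{(k)}=-t\lambda_k\bC_J\bw$. Together with $\mb H(t)\bw=\mb0$, these identities verify \eqref{eq:opt}. So \eqref{eq:mode} is an SB trajectory, and we have the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\|\mb f\|_\infty\le F_0$. There are $K$ and $n_0$, depending only on $d,\alpha,\sigma,F_0$, such that for $n\ge n_0$ the following holds with probability at least $1-5/N$. For every $\eta>0$ there is an initialization, depending on $\by$ and $\eta$, with $\Delta\le K$ and
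\[
\|\bx^{(k)}-\hx\|\ge N^{-6}\exp\Big(-\frac{Kk}{\eta+\log^2N/\eta}\Big)\qquad\text{for all }k\ge1 .
\]
\end{theorem}

For bounded images in Cases I and II, the time constant under worst-case initialization is thus $\Theta(\eta+\log^2N/\eta)$ with high probability, and
\[
\eta^\star\asymp\log N .
\]
With this choice and the standard initialization, \eqref{eq:whp} gives $\|\bx^{(k)}-\hx\|\le\epsilon$, for $0<\epsilon<1$, after $O(\log N\log(N/\epsilon))$ iterations. The total cost is $O(N\log^2N\log(N/\epsilon))$ operations. For comparison, the noiseless data $\by=\mb0$ have only flat links. There, \eqref{eq:mode} with $\hu=\mb0$ and $t=4\eta\sin^2(\pi/2n)$ is a trajectory whose time constant is at least $n^2/(\pi^2\eta)$.

Theorem~\ref{thm:lower} also shows that the exponents in \eqref{eq:mean} cannot be improved uniformly over sizes and initializations. For fixed $\eta$ and large $k$, choose $n$ with $\log N\asymp k^{1/3}$. The squared error per pixel is then at least $\exp(-Kk^{1/3})$ with probability at least $1/2$. If the number $k$ of iterations is known in advance, $\eta=\sqrt k$ in \eqref{eq:mean} gives the size-independent bound $K\,\EE[\Delta]\exp(-c\sqrt k)$. Choosing $\log N\asymp\sqrt k$ in Theorem~\ref{thm:lower} shows that no constant penalty can guarantee less than $\exp(-K\sqrt k)$. These lower bounds use a specially chosen initialization; we do not claim them for the standard one.

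\section{Conclusions}\label{sec:concl}
We showed that Gaussian noise makes the exact SB method converge in polylogarithmically many iterations for anisotropic TV denoising of piecewise smooth planar images, at every fixed noise level and regularization parameter. For bounded images, we also determined the order of the worst-case time constant and of the best AL penalty parameter. The upper bounds extend to arbitrary images in any dimension under weak regularization, and they fail in three dimensions under strong regularization.

The constants in the planar case are not explicit. They should be expected to deteriorate rapidly with $\alpha/\sigma$, as the RFIM correlation length does \cite{dw}, and our results do not cover a regularization parameter that grows with $n$. We do not know whether piecewise smoothness can be dropped in two dimensions. Isotropic TV and deblurring, which lack the level set structure used here, remain open, as does the effect of inexact updates on these rates.

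\end{document}
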